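\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bga}{\bm{\gamma}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bPhi}{\bm{\Phi}}
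\newcommand{\bSig}{\bm{\Sigma}}

\title{\bf Short Proofs of Optimality and Asymptotic Normality for Weighting Multiple Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FLEXOR method of Guha and Li for causal meta-analysis rests on two theorems. One finds the pseudo-population with the largest effective sample size, for fixed positive study and group proportions. The other gives the limit distribution of the weighted estimators. We give short, self-contained proofs of both. The whole of the first theorem follows from one fact: the proposed optimal weight has the same mean in every competing pseudo-population. The second, whenever its known-score variance matrix is finite, follows from an exact ratio identity and one elementary lemma, which replaces M-estimation theory. The lemma is needed only when the propensity scores are estimated. In that case we assume a correct multinomial logistic model, finite nonsingular information, and a smoothness condition implied by the usual envelope conditions. For the optimal weights, the last two assumptions hold as soon as the covariates have a finite, nonsingular second-moment matrix.
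\end{abstract}

\textbf{KEYWORDS}: Effective sample size; FLEXOR; Orthogonality; Propensity score; Pseudo-population.

\section{Introduction}\label{S:intro}

When patients from several medical centers are pooled to compare disease subtypes, the centers and subtypes usually differ in their covariates. \citet{GL} met this problem in comparing gene expression between ductal and lobular breast carcinomas at seven centers. They reweighted the sample to a \textit{pseudo-population} in which study, group and covariates are independent. Their Theorem~2.1 identifies the pseudo-population with the largest effective sample size (ESS) for given study and group proportions, and is the basis of their FLEXOR weights. Their Theorem~3.1 states that the weighted estimators are consistent and asymptotically normal.

Both results have precedents for single studies. Variance-minimizing target populations were found by \citet{Crump} and \citet{LMZ} for two groups. For several groups, Proposition~3 of \citet{LL} gives a weighted harmonic mean of the same form as the FLEXOR tilting function. The effect of estimating the propensity score was studied by \citet{LD} and \citet{Mao}, and Theorem~1 of \citet{LL} gives the influence function for generalized overlap weights.

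The existing arguments contain steps that can be removed. \textit{First}, the proof of optimality \citep[Supporting Information, Section~A.1]{GL} has four parts. It evaluates the second moment of an arbitrary weight as a ratio of integrals, bounds the ratio by Sedrakyan's form of the Cauchy--Schwarz inequality, solves for the case of equality, and finally shows that the resulting weights are bounded. \textit{Second}, the customary route to asymptotic normality stacks the estimating equations, invokes a general M-estimation theorem \citep{SB}, and inverts a partitioned matrix. The alternative is to combine a Taylor expansion with the asymptotic theory of maximum likelihood. Written out in full, these routes also need a consistency proof and uniform control of derivatives near the true parameter.

For the optimality theorem, we show that the identity behind the last of the four parts already gives the other three. The identity says that the candidate weight has the same mean in every pseudo-population. Optimality, uniqueness and the value of the maximum then follow by expanding one square. For the limit theorem, we apply one lemma to both the likelihood score and the weighted sums. The proof uses no M-estimation theorem, uniform law of large numbers, preliminary consistency result or partitioned inverse. The only limit theorems it quotes are dominated convergence, the law of large numbers, the central limit theorem and Slutsky's lemma.

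The individual tools are classical. Proving minimality by orthogonality is the device behind the criterion for minimum-variance unbiased estimators \citep{LS}. Localizing a maximizer by concavity is familiar from \citet{HP}. The bound on the maximum of square-integrable variables is used as in \citet{Owen}, and the projection onto the score follows \citet{Pierce} and \citet{HE}. The influence function we obtain has the form found by \citet{LL}. What is offered here is a shorter route to the two theorems.

Section~\ref{S:design} sets up the framework and states the optimality theorem. Section~\ref{S:est} states the limit theorem and relates its hypotheses to the original ones. Section~\ref{S:conc} concludes. Complete proofs follow in the Supplementary Materials.

\section{Weighting of Multiple Studies with Unbalanced Groups}\label{S:design}

\subsection{Notation and assumptions}

The framework is that of \citet{GL}. A participant has a study label $S\in\{1,\dots,J\}$, a group label $Z\in\{1,\dots,K\}$, covariates $\bX\in\mathcal X\subset\mathbb R^p$, and vector-valued potential outcomes $\bY^{(1)},\dots,\bY^{(K)}$. We observe $N$ independent copies of $(S,Z,\bX,\bY)$. The subscript $+$ marks the observed population, so $f_+$ is its covariate density and $\E_+$ its expectation. The \textit{multiple propensity score} (MPS) is
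\[
\delta_{sz}(\bx)=P_+[S=s,Z=z\mid\bX=\bx].
\]
We assume (A)~\textbf{Stable outcomes}: $\bY=\bY^{(Z)}$; (B)~\textbf{Unconfoundedness}: $Z$ is independent of each $\bY^{(z)}$ given $(S,\bX)$; and (C)~\textbf{Positivity}: $\delta_{sz}(\bx)>0$ for all $s,z,\bx$. Only (C) is used in this section. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{Pseudo-populations and their effective sample sizes}

Fix probability vectors $\bga=(\gamma_1,\dots,\gamma_J)$ and $\bth=(\theta_1,\dots,\theta_K)$. A \textit{tilting function} is a positive function $\eta$ on $\mathcal X$ with $\E_+[\eta(\bX)]<\infty$. It defines the pseudo-population
\begin{equation}\label{pseudo}
p[S=s,Z=z,\bX=\bx]=\gamma_s\theta_z\,\frac{\eta(\bx)f_+(\bx)}{\E_+[\eta(\bX)]},
\end{equation}
whose expectation is written $\E$.

\paragraph{Balancing weights} The \textit{unnormalized weight} and the \textit{balancing weight} are
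\[
\tilde\rho(s,z,\bx)=\frac{\gamma_s\theta_z\,\eta(\bx)}{\delta_{sz}(\bx)},
\qquad
\rho(s,z,\bx)=\frac{\tilde\rho(s,z,\bx)}{\E_+[\eta(\bX)]}.
\]
We omit the arguments when they are $(S,Z,\bX)$. Conditioning on $\bX$ gives $\E_+[\tilde\rho]=\E_+[\eta]$ for any positive $\eta$. Since $\rho$ is the ratio of \eqref{pseudo} to the observed density $\delta_{sz}f_+$,
\begin{equation}\label{change}
\E_+[\rho\,g]=\E[g]
\end{equation}
for every function $g$ of $(S,Z,\bX)$ that is nonnegative or has $\E|g|<\infty$.

\paragraph{The optimal pseudo-population} The ESS is $\mathcal Q(\eta)=N/\E_+[\rho^2]$, taken to be zero if the denominator is infinite. The following is Theorem~2.1 of \citet{GL}, together with a formula for the loss incurred by any other tilting function.

\begin{theorem}\label{T1}
Assume (C), and fix $\bga$ and $\bth$ with strictly positive entries. Over all tilting functions, the ESS is maximized by
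\begin{equation}\label{opt}
\breve\eta(\bx)=\biggl(\sum_{s=1}^J\sum_{z=1}^K\frac{\gamma_s^2\theta_z^2}{\delta_{sz}(\bx)}\biggr)^{-1},
\end{equation}
uniquely up to a constant factor and a null set. Its unnormalized weight is
\begin{equation}\label{r}
r(s,z,\bx)=\frac1{\gamma_s\theta_z}\cdot
\frac{\gamma_s^2\theta_z^2/\delta_{sz}(\bx)}{\sum_{t,u}\gamma_t^2\theta_u^2/\delta_{tu}(\bx)},
\end{equation}
its balancing weight $\breve\rho$ is uniformly bounded, and $\mathcal Q(\breve\eta)=N\E_+[\breve\eta(\bX)]$. The balancing weight $\rho$ of any tilting function satisfies
\begin{equation}\label{pyth}
\E_+[\rho^2]=\frac1{\E_+[\breve\eta(\bX)]}+\E_+\bigl[(\rho-\breve\rho)^2\bigr].
\end{equation}
\end{theorem}

The proof, in Section~\ref{A1}, rests on the observation that $\E[r]=1$ whichever tilting function defines $\E$.

\section{Weighted Estimation of Group Potential Outcomes}\label{S:est}

Fix a pseudo-population \eqref{pseudo} and a group $z$ with $\theta_z>0$. As in \citet{GL}, reweighting leaves the conditional laws of the outcomes unchanged:
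\begin{equation}\label{same}
p[\bY^{(u)}\mid S,Z,\bX]=p_+[\bY^{(u)}\mid S,Z,\bX],\qquad u=1,\dots,K.
\end{equation}
Hence \eqref{change} extends to functions of $(S,Z,\bX,\bY)$. For a function $\bPhi=(\Phi_1,\dots,\Phi_M)'$ of the outcome, the estimand and its estimator are
\[
\bla^{(z)}=\E[\bPhi(\bY^{(z)})],\qquad
\bar\bPhi_z=\frac{\sum_{i=1}^N\tilde\rho_i\,\I(Z_i=z)\,\bPhi(\bY_i)}{\sum_{i=1}^N\tilde\rho_i\,\I(Z_i=z)},
\]
where $\I$ is the indicator and $\tilde\rho_i$ is the unnormalized weight of participant $i$. Put
\[
W=\rho\,\I(Z=z)/\theta_z,\qquad \bU=W\,\bigl(\bPhi(\bY)-\bla^{(z)}\bigr).
\]

\paragraph{Estimated weights} The multinomial logistic model is
\[
\delta_{su}(\bx;\bom)=\exp(\bom_{su}'\bx)\Big/\sum_{t,v}\exp(\bom_{tv}'\bx),\qquad \bom_{11}=\bzero .
\]
Let $\bom$ be the true value of the free coefficients. When the MPS is estimated, the weights $\tilde\rho_i$ are computed at a maximum likelihood estimate (MLE) $\hat\bom$. The tilting function may be known, or it may depend on the parameter, as \eqref{opt} does. We cover both cases by writing $\eta(\bx;\bom)$. Moving the parameter from $\bom$ to $\bom+\bh$ multiplies a participant's unnormalized weight by
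\[
a(\bh)=\frac{\eta(\bX;\bom+\bh)}{\eta(\bX;\bom)}\cdot\frac{\delta_{SZ}(\bX;\bom)}{\delta_{SZ}(\bX;\bom+\bh)} .
\]
With gradients taken in the parameter, define
\[
\bV(\bh)=\nabla\log\delta_{SZ}(\bX;\bom+\bh),\quad
\bV=\bV(\bzero),\quad \bF=\E_+[\bV\bV'],\quad
\bG=\nabla\log\eta(\bX;\bom).
\]
Thus $\bV$ is the score, $\bF$ is the information matrix, and $\bG=\bzero$ if $\eta$ is known.

\paragraph{Regularity} Let $\bg(\bh)$ be a function of $\bh$ and of one participant's data. Call it \textit{tame} if it is continuous in $\bh$, has a derivative $\dot\bg$ at $\bzero$, and satisfies
\[
|\bg(\bh)-\bg(\bzero)|\le B|\bh|\quad\text{whenever}\quad T|\bh|\le1,
\]
for some nonnegative functions $B,T$ of the data with $\E_+[B]<\infty$ and $\E_+[T^2]<\infty$. The usual condition, an integrable bound for the derivative on a fixed ball, gives tameness with constant $T$. For estimated weights we use the following condition.
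\begin{itemize}
\item[(R)] The logistic model is correct; $\bF$ is finite and nonsingular; $\eta(\bx;\cdot)$ is positive and is differentiable at $\bom$; and $\bV(\bh)$, $a(\bh)W$ and $a(\bh)\bU$ are tame.
\end{itemize}
If the MLE does not exist or the denominator of $\bar\bPhi_z$ vanishes, define $\bar\bPhi_z$ arbitrarily. The proof shows that the probability of these events tends to zero.

The next result is Theorem~3.1 of \citet{GL}, with its moment and regularity conditions made explicit.

\begin{theorem}\label{T2}
Assume (A)--(C), \eqref{same}, $\theta_z>0$ and $\E|\bPhi(\bY^{(z)})|<\infty$. Suppose that the MPS is known, or that it is estimated and (R) holds. As $N\to\infty$:
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Consistency}: $\bar\bPhi_z\stackrel p\to\bla^{(z)}$.
\item \textbf{Asymptotic normality}: Suppose also that the matrix
\[
\bSig_1^{(z)}=\E_+[\bU\bU']=\frac1{\theta_z^2}\E_+\Bigl[\rho^2\,\I(Z=z)\bigl(\bPhi(\bY)-\bla^{(z)}\bigr)\bigl(\bPhi(\bY)-\bla^{(z)}\bigr)'\Bigr]
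\]
is finite.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Known MPS}: $\sqrt N(\bar\bPhi_z-\bla^{(z)})\stackrel d\to N_M(\bzero,\bSig_1^{(z)})$.
\item \textbf{Estimated MPS}: $\sqrt N(\bar\bPhi_z-\bla^{(z)})\stackrel d\to N_M(\bzero,\bSig_1^{(z)}+\bD^{(z)})$, where
\begin{equation}\label{D}
\bD^{(z)}=\bH\bF^{-1}\bH'-\bC\bF^{-1}\bC',\qquad \bH=\E_+[\bU\bG'],\quad\bC=\E_+[\bU\bV'].
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

For the weights considered by \citet{GL}, condition (R) can be checked from second moments at the true parameter.

\begin{corollary}\label{C1}
Assume (A)--(C), \eqref{same}, $\theta_z>0$ and $\E|\bPhi(\bY^{(z)})|<\infty$. Suppose the logistic model is correct and $\E_+[\bX\bX']$ is finite and nonsingular. Let $\eta$ be either known, or a positive differentiable function of the vector $(\delta_{su}(\bx))_{s,u}$ that is nondecreasing in each coordinate and homogeneous of degree one. Then $\bar\bPhi_z$ with estimated weights is consistent. If $\E_+[\rho^2]$ and $\bSig_1^{(z)}$ are also finite, then (R) holds, and so does Part~2(b).
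\end{corollary}

The corollary covers the tilting functions $1$, $(\sum_{s,u}\delta_{su}^{-1})^{-1}$ and $\sum_s\delta_{su}$, as well as \eqref{opt}. It does not require the MPS to be bounded away from zero.

\paragraph{Remark} Theorem~\ref{T2} relates to the printed original as follows.
\begin{enumerate}[label=(\roman*)]
\item The original assumes that $\E_+[\rho^2]$ and $\E_+[\rho^2\Phi_m(\bY)]$ are finite. A square on $\Phi_m$ is presumably intended, since otherwise $\bSig_1^{(z)}$ need not exist: take $\rho\equiv1$ and $\Phi_m(\bY^{(z)})$ with finite mean and infinite variance. We assume only that $\bla^{(z)}$ and $\bSig_1^{(z)}$ exist, as the conclusions require.
\item The original statement lists no regularity conditions for the logistic fit. We supply (R), which follows from finite nonsingular information and the usual envelope conditions in a correct, smooth model.
\item The original leaves $\bD^{(z)}$ to its supplement. Formula \eqref{D} and its proof were obtained without that part of the supplement and have not been compared with it. Because weak limits are unique, any valid expression for the adjustment must equal \eqref{D} under our hypotheses.
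\end{enumerate}

By \eqref{D}, estimating the MPS cannot increase the limiting variance when $\eta$ is known. An increase can come only from estimating the tilting function. \citet{RH} showed that both signs occur for the effect on the treated, and \citet{AI} obtained a similar difference of quadratic forms for matching estimators.

\section{Conclusion}\label{S:conc}

The optimal weight has the same mean in all competing pseudo-populations. This makes it orthogonal to every change of tilting function, which is all that the optimality theorem requires. Under the moment and regularity conditions of Section~\ref{S:est}, the limit theorem requires only an expansion on balls of radius proportional to $N^{-1/2}$. As in the original theorems, $\bga$ and $\bth$ are fixed. We make no claim about the additional variability that arises when they are chosen from the data.

\appendix
\section{Supplementary Materials: Proofs}

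\subsection{Proof of Theorem \ref{T1}}\label{A1}

Formula \eqref{r} is the definition $r=\gamma_s\theta_z\breve\eta/\delta_{sz}$ written out. It shows that
\begin{equation}\label{key}
\sum_{s,z}\gamma_s\theta_z\,r(s,z,\bx)=1\qquad\text{for every }\bx .
\end{equation}
The terms are positive, so $r\le1/(\gamma_s\theta_z)$. Hence $c=\E_+[\breve\eta]=\E_+[r]$ lies in $(0,\infty)$, and $\breve\rho=r/c$ is uniformly bounded.

In any pseudo-population \eqref{pseudo}, the left side of \eqref{key} is $\E[r\mid\bX=\bx]$. By \eqref{change}, $\E_+[\rho\breve\rho]=\E[r]/c=1/c$ for every $\rho$, including $\rho=\breve\rho$. Therefore
\[
\E_+\bigl[(\rho-\breve\rho)^2\bigr]=\E_+[\rho^2]-\frac2c+\frac1c ,
\]
where both sides may be infinite. This is \eqref{pyth}. It gives $\mathcal Q(\eta)\le Nc$, with equality exactly when $\rho=\breve\rho$ almost surely, that is, when $\eta\propto\breve\eta$ almost surely. \qed

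\subsection{Proof of Theorem \ref{T2}}\label{A2}

Write $\PN$ for the average over the $N$ participants. In the pseudo-population, $Z$ is independent of $(S,\bX)$. By (B) and \eqref{same}, it is then independent of $\bY^{(z)}$. So (A) and \eqref{change} give
\[
\E_+[W]=1,\qquad
\E_+[\bU]=\theta_z^{-1}\,\E\bigl[\I(Z=z)\bigl(\bPhi(\bY^{(z)})-\bla^{(z)}\bigr)\bigr]=\bzero .
\]
Put $\hat\bh=\bzero$ if the MPS is known and $\hat\bh=\hat\bom-\bom$ otherwise, and note that $a(\bzero)=1$. Constant factors in the weights cancel, so
\begin{equation}\label{ratio}
\bar\bPhi_z-\bla^{(z)}=\frac{\PN[a(\hat\bh)\bU]}{\PN[a(\hat\bh)W]} .
\end{equation}

\paragraph{Known MPS} The ratio is $\PN\bU/\PN W$. The law of large numbers gives Part~1. The central limit theorem and Slutsky's lemma give Part~2(a).

\paragraph{Estimated MPS} We use the following lemma.

\begin{lemma}\label{L}
If $\bg$ is tame and $t>0$ is fixed, then uniformly over $|\bh|\le t/\sqrt N$,
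\[
\PN\bg(\bh)=\PN\bg(\bzero)+\E_+[\dot\bg]\,\bh+o_p(N^{-1/2}).
\]
Since $t$ is arbitrary, the expansion also holds at any random $\bh=O_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\epsilon=t/\sqrt N$. Let $R_\epsilon$ be the supremum of $|\bg(\bh)-\bg(\bzero)-\dot\bg\bh|/|\bh|$ over $0<|\bh|\le\epsilon$ with $T|\bh|\le1$; it is measurable by continuity. Tameness gives $|\dot\bg|\le B$, $R_\epsilon\le2B$ and $R_\epsilon\to0$. Thus $\E_+[R_\epsilon]\to0$ by dominated convergence. Also,
\begin{equation}\label{max}
P_+\Bigl[\epsilon\max_{i\le N}T_i>1\Bigr]\le N P_+[T^2>N/t^2]\le t^2\,\E_+\bigl[T^2\,\I(T^2>N/t^2)\bigr]\to0 .
\end{equation}
Outside this event, the error in the expansion is at most $\epsilon\bigl(\PN R_\epsilon+|\PN\dot\bg-\E_+\dot\bg|\bigr)$. The bracket is $o_p(1)$ by Markov's inequality and the law of large numbers.
\end{proof}

We first apply the lemma to the score $\bV(\bh)$, whose blocks are
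\begin{equation}\label{score}
\bigl\{\I(S=s,Z=u)-\delta_{su}(\bX;\bom+\bh)\bigr\}\bX,\qquad (s,u)\ne(1,1).
\end{equation}
Differentiating \eqref{score} gives minus the conditional covariance matrix of $\bV(\bh)$ given $\bX$, computed under $\bom+\bh$. So the log-likelihood is concave, $\E_+[\bV]=\bzero$ and $\E_+[\dot\bV]=-\bF$. Let $\kappa>0$ be the smallest eigenvalue of $\bF$. By the lemma, uniformly on the sphere $|\bh|=t/\sqrt N$,
\[
N\,\bh'\,\PN\bV(\bh)\le t\,\bigl|\sqrt N\,\PN\bV\bigr|-\kappa t^2+o_p(1).
\]
Now $\sqrt N\,\PN\bV=O_p(1)$. Given $\alpha>0$, we can therefore fix $t$ so that the right side is negative with probability at least $1-\alpha$ for all large $N$. On that event, the concave log-likelihood strictly decreases along every ray from the sphere outward. It then attains its maximum, and does so only inside the sphere. Hence the MLE exists with probability tending to one, and $\hat\bh=O_p(N^{-1/2})$. Expanding the equation $\PN\bV(\hat\bh)=\bzero$ by the lemma gives
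\[
\hat\bh=\bF^{-1}\PN\bV+o_p(N^{-1/2}).
\]

Next apply the lemma to the denominator and numerator of \eqref{ratio}. Since $\nabla a(\bzero)=\bG-\bV$,
\begin{align*}
\PN[a(\hat\bh)W]&=1+o_p(1),\\
\PN[a(\hat\bh)\bU]&=\PN\bU+\E_+[\bU(\bG-\bV)']\,\bF^{-1}\PN\bV+o_p(N^{-1/2}).
\end{align*}
Part~1 follows. For Part~2(b), $\bU$ and $\bV$ are square-integrable, so $\bC$ is finite. Tameness makes $\bU(\bG-\bV)'$ integrable, so $\bH$ is finite too. Thus
\[
\sqrt N\bigl(\bar\bPhi_z-\bla^{(z)}\bigr)
=\sqrt N\,\PN\bigl[(\bU-\bC\bF^{-1}\bV)+\bH\bF^{-1}\bV\bigr]+o_p(1).
\]
The two terms have mean zero. They are uncorrelated, because $\E_+[(\bU-\bC\bF^{-1}\bV)\bV']=\bC-\bC=\bzero$. Their variances are $\bSig_1^{(z)}-\bC\bF^{-1}\bC'$ and $\bH\bF^{-1}\bH'$. The central limit theorem completes the proof. \qed

\subsection{Proof of Corollary \ref{C1}}\label{A3}

By \eqref{score}, $|\bV(\bh)|\le2|\bX|$ for every $\bh$ and every value of $(S,Z)$. The derivative of $\bV(\bh)$ is minus its conditional covariance, and so has norm at most $4|\bX|^2$. Hence $\bV(\bh)$ is tame and $\bF$ is finite.

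Suppose $\bb'\bF\bb=0$, and put $\bb_{11}=\bzero$. Then $\bb'\bV=\bb_{SZ}'\bX-\sum_{s,u}\delta_{su}(\bX)\,\bb_{su}'\bX$ vanishes almost surely. By (C), all the $\bb_{su}'\bX$ are then almost surely equal, and so equal to $\bb_{11}'\bX=0$. Since $\E_+[\bX\bX']$ is nonsingular, $\bb=\bzero$. Thus $\bF$ is nonsingular. The argument for $\hat\bh=O_p(N^{-1/2})$ in Section~\ref{A2} used only these facts about the score, so it applies here.

The bound on the score shows that moving from $\bom$ to $\bom+\bh$ multiplies each $\delta_{su}(\bX)$ by a factor between $e^{-2|\bX||\bh|}$ and $e^{2|\bX||\bh|}$. The same holds for $\eta$, trivially if it is known, and otherwise by monotonicity and homogeneity. With $T=4|\bX|$ we obtain $|\log a(\bh)|\le T|\bh|$. Therefore
\begin{equation}\label{abound}
|a(\bh)-1|\le2T|\bh|\quad\text{whenever}\quad T|\bh|\le1 .
\end{equation}

By \eqref{max}, $\max_iT_i=o_p(\sqrt N)$, so \eqref{abound} gives $\max_i|a_i(\hat\bh)-1|=o_p(1)$. The numerator and denominator of \eqref{ratio} then differ from $\PN\bU$ and $\PN W$ by at most $o_p(1)\,\PN[W+|\bU|]=o_p(1)$. This proves consistency.

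Finally, if $\E_+[\rho^2]$ and $\bSig_1^{(z)}$ are finite, then $B=2T(W+|\bU|)$ is a product of square-integrable variables and is integrable. By \eqref{abound}, $a(\bh)W$ and $a(\bh)\bU$ are tame, and (R) holds. \qed

\end{document}
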